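# Approximation Thresholds for the Intra-Ring Synchronous Optical Network Design Problem with a Fixed Number of Rings

Claude

*Autonomous unpublished manuscript*

We determine how closely the split-demand SONET ring design problem with $m$ rings can be approximated in polynomial time, assuming the Small-Set Expansion Hypothesis for the hardness results. For the full problem, with a limit on the number of nodes per ring and a feasible design supplied, the threshold is exactly $q+1$ when $m=q^2+q+1$ for a prime power $q$. For general fixed $m$, it is $(1+o(1))\sqrt m$ as $m$ grows. A construction based on a projective plane attains these ratios. Under the same hypothesis and P ≠ NP, it follows that for $m=q^2+q+1$ no polynomially solvable relaxation has a better worst-case ratio on large instances than the elementary linear program, whose value is the number of nodes. Without the node limit, the threshold is $\Theta(\sqrt m/\log m)$. Here the upper bound comes from a randomized semidefinite algorithm, and the matching lower bound from a multilevel reduction. This second result also applies to balanced edge partitioning of simple graphs.

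*Key words: SONET ring, approximation threshold, edge partitioning, small-set expansion.*

---

This paper concerns the assignment of nodes and traffic to the unidirectional rings of a synchronous optical network (SONET). Traffic between two nodes can use a ring only if both nodes have an add-drop multiplexer (ADM) on it. There are $n$ nodes and $m$ rings. Each ring carries at most $b$ units of traffic and holds at most $R$ ADMs, and a demand may be divided among several rings. The goal is to carry all the traffic with as few ADMs as possible.

Sherali, Smith, and Lee (2000) formulated this problem as a mixed-integer program, called RD, and proved it NP-hard. They observed that its linear relaxation has value $n$ on every feasible instance, whatever the traffic. They then improved the model through symmetry-reducing hierarchies, preprocessing, and valid inequalities, and supplemented it with construction and improvement heuristics. Their work raises two questions. How much better than $n$ can an efficiently computed bound be guaranteed to be? And how close to the optimum can an efficient routine be guaranteed to bring a feasible design?

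We answer both questions in terms of $m$, under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). For example, take $m=7$, the number of rings in the largest test set of Sherali et al. On a large instance, any feasible design can be replaced in polynomial time by one with at most $(3+\varepsilon)n$ ADMs. Yet under SSEH it is NP-hard to distinguish instances that need at most $(1+\varepsilon)n$ ADMs from those that need at least $(3-\varepsilon)n$. We also find that the node limit changes the order of the answer: the threshold is asymptotic to $\sqrt m$ with it, and has order $\sqrt m/\log m$ without it.

Earlier approximation results mostly treat unit demands without a node limit. Goldschmidt et al. (2003) gave an $O(\sqrt b)$-approximation, and Amini et al. (2009) proved APX-hardness results for ring traffic grooming. The same problem appears in distributed computing as balanced edge partitioning. There, Bourse et al. (2014) obtained guarantees that depend on the size and the degrees of the graph. Yakunin et al. (2025) used intersecting families to show that almost balanced partitions need $(1+o(1))\sqrt m$ copies per node in the worst case. Our construction in Section 2.1 builds on that idea, and adds exact capacities, weighted demands, and a bound on every ring.

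For two rings with unlimited traffic capacity, minimizing $R$ is the bi-covering problem. Bhangale et al. (2017) proved that it is hard to approximate below the factor 2, under a strong form of the Unique Games Conjecture. Our first reduction starts from a related theorem of Manurangsi (2018). The closest precedent for our second threshold is the work of Ghoshal and Lee (2022). They determined under SSEH, up to a constant factor, the approximability of finding one dense subgraph on a given fraction of the nodes, and a logarithmic gain appears there too. A ring design must carry all of the demand, and the main difficulty in our second reduction is to achieve this without losing a further logarithmic factor.

Section 1 states the model and the two main theorems. Section 2 treats the problem with a node limit. Sections 3 and 4 give the algorithm and the matching hardness result without that limit, and Section 5 concludes.

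## 1. Problem Formulation and Main Results

Let $G(N,E)$ be a demand graph with $n$ nodes, none of them isolated. Each pair $\rho\in E$ has a positive integer demand $d_\rho$, and the total demand is $D$. For $S\subseteq N$, let $d(S)$ be the demand of the pairs inside $S$. The *demand degree* of a node is the total demand incident to it.

Let $M=\{1,\dots,m\}$, where $m\ge2$. A *design* consists of node sets $N_1,\dots,N_m$ and allocations $y_{\rho k}\ge0$, with $y_{\rho k}=0$ unless $\rho\subseteq N_k$. The problem is

$$
\textbf{RD:}\quad \text{Minimize } \sum_{k\in M}|N_k|
$$

subject to

$$
\sum_{k\in M}y_{\rho k}=d_\rho\ \ \forall\rho\in E,\qquad
\sum_{\rho\in E}y_{\rho k}\le b\ \ \forall k\in M,\qquad
|N_k|\le R\ \ \forall k\in M .
$$

We denote the optimal value by OPT, so that $\mathrm{OPT}\ge n$. We assume that $b$ is an integer and that $D\le mb$. For fixed node sets, the allocation is a transportation problem and can be chosen integral (Sherali et al. 2000, Proposition 2). In particular, unit demands need never be split.

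When $R$ is binding, finding any feasible design includes the NP-hard bi-covering problem. We therefore supply approximation algorithms for RD with a feasible design. When $R\ge n$, we say that there is *no node limit*, and feasibility is automatic.

Our hardness results use the following assumption. A *step* in a graph is a move to a uniformly chosen neighbor.

**Small-Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\eta>0$ there is a $\delta>0$ such that, given a regular graph $\Gamma$ on a vertex set $V$, it is NP-hard to distinguish the following cases.*

- *Yes: for some set $S$ of $\delta|V|$ vertices, a step from a uniform vertex of $S$ leaves $S$ with probability at most $\eta$.*
- *No: for every set of $\delta|V|$ vertices, this probability is at least $1-\eta$.*

**Theorem 1.** *Let $q$ be 1 or a prime power, and put $m_0=q^2+q+1$. Fix $m\ge m_0$ and $\varepsilon>0$, and let $\alpha=(q+1)m/m_0$.*

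*(a) There is a deterministic polynomial-time algorithm that, given an instance of RD and a feasible design, returns a design of cost at most $(\alpha+\varepsilon)\mathrm{OPT}$. For all sufficiently large $n$, its cost is at most $(\alpha+\varepsilon)n$.*

*(b) Under SSEH, it is NP-hard to distinguish $\mathrm{OPT}\le(1+\varepsilon)n$ from $\mathrm{OPT}\ge(q+1-\varepsilon)n$. This holds with unit demands and with a feasible design supplied.*

The two ratios coincide when $m=m_0$. For general $m$, take the largest admissible $q$. By the prime number theorem, both ratios are then $(1+o(1))\sqrt m$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for RD with no node limit.*

*(a) A randomized algorithm returns a design of cost at most $C(\sqrt m/\ln m)\,\mathrm{OPT}$, in expected time polynomial in $m$ and the input length.*

*(b) Under SSEH, for every sufficiently large fixed $m$, it is NP-hard to distinguish $\mathrm{OPT}\le Cn$ from $\mathrm{OPT}\ge cn\sqrt m/\ln m$. This holds for bipartite graphs with unit demands and $b=\lceil D/m\rceil$. In the second case, the lower bound remains valid if arbitrarily many rings may be used.*

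The proof of Theorem 2 uses the wrap-around rule of McNaughton (1959). A *piece* is a node set together with at most $b$ units of demand allocated to pairs inside it.

**Proposition 1.** *Suppose that there is no node limit, and that all demand is allocated to pieces whose sizes sum to $z$. Then there is a design of cost at most $2z$ on $\lceil D/b\rceil$ rings, of which $\lfloor D/b\rfloor$ are full.*

**Proof.** Lay the loads of the pieces consecutively along $[0,D]$, and cut at the multiples of $b$. Each resulting interval defines a ring, which receives the nodes of the pieces that contribute to it. Each piece contributes to at most two rings. ■

## 2. The Threshold with a Node Limit

A projective plane of order $q$ has $m_0$ points and $m_0$ lines. Each line has $q+1$ points, each point lies on $q+1$ lines, two distinct points lie on exactly one line, and any two lines meet. For $q=1$ we use a triangle. Put $\beta=(q+1)/m_0$, and note that

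$$
\beta^2\ge 1/m_0,\qquad q\beta=1-1/m_0. \tag{1}
$$

### 2.1 A Projective Plane Design

**Proposition 2.** *Fix $m\ge m_0$ and $\varepsilon>0$. For all sufficiently large $n$, and any demands with $D\le mb$, one can find in polynomial time a design that meets the traffic capacities and has at most $(1+\varepsilon)\beta n$ nodes on each ring.*

**Proof.** Let $\gamma>0$ be a small constant, chosen below. Call a node *heavy* if its demand degree exceeds $\gamma D$, and *light* otherwise. There are at most $2/\gamma$ heavy nodes, and we put them on every ring.

Identify $m_0$ of the rings with the lines of the plane, and call the others *extra*. Each light node chooses a uniform point and joins the lines through it. It also joins each extra ring with probability $\beta$. All choices are independent.

For $U\subseteq M$, let $Y_U$ be the demand of the pairs whose ends share a ring in $U$. By the supply-demand theorem, a feasible allocation exists if $D-Y_U\le(m-|U|)b$ for every $U$. It therefore suffices that

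$$
Y_U\ge |U|D/m\qquad\forall\,U\subseteq M. \tag{2}
$$

This always holds for $U=\emptyset$ and $U=M$.

Consider any other $U$, consisting of $a$ lines and $e$ extra rings, and suppose that its lines cover $v$ points. Counting incidences gives $v\ge a$. Equality requires every line through a covered point to belong to $U$, so it occurs only if $a\in\{0,m_0\}$. Two light nodes share a line of $U$ with probability

$$
\frac{aq(q+1)+v}{m_0^2}\ge\frac a{m_0},
$$

with strict inequality if $0<a<m_0$. By (1), they share no extra ring of $U$ with probability $(1-\beta^2)^e\le m_0/(m_0+e)$, with strict inequality if $e>0$. Hence the probability that they share no ring of $U$ is at most

$$
\frac{m_0-a}{m_0+e}=1-\frac{a+e}{m_0+e}\le1-\frac{|U|}{m}.
$$

The resulting bound is strict in every case. Indeed, if $a=0$ then $e>0$, and if $a=m_0$ then $m_0+e<m$. Making an end heavy can only increase the probability of sharing a ring. Thus $\mathbb E Y_U\ge(|U|/m+\sigma)D$ for some $\sigma>0$ that depends only on $m$ and $q$.

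Pairs with no common light node contribute independently to $Y_U$. The variance of $Y_U$ is therefore at most the sum of the squared demand degrees of the light nodes, which is at most $2\gamma D^2$. Choose $\gamma=\sigma^2/2^{m+3}$. By Chebyshev's inequality, (2) fails with probability at most $1/4$.

Each ring size has mean at most $\beta n+2/\gamma$ and variance at most $n$. For large $n$, the probability that some ring has more than $(1+\varepsilon)\beta n$ nodes is also at most $1/4$.

These estimates use only four-wise independence among the nodes, and each node makes a uniform choice from a set of fixed size. We may therefore enumerate a four-wise independent sample space of polynomial size, and solve a transportation problem for each outcome. ■

**Proof of Theorem 1(a).** For bounded $n$, enumerate all node assignments. Otherwise, put $\varepsilon'=\varepsilon/\alpha$. If $R\ge(1+\varepsilon')\beta n$, apply Proposition 2 with $\varepsilon'$. If not, return the supplied design. In either case, the cost is at most $(1+\varepsilon')m\beta n=(\alpha+\varepsilon)n$. ■

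### 2.2 Computational Complexity Analysis

We use the hardness of Max UnCut Hypergraph Bisection. Hyperedges are nonempty and are counted with multiplicity.

**Proposition 3** (Manurangsi 2018). *Under SSEH, for every $\zeta>0$, it is NP-hard to distinguish the following cases for a hypergraph $H=(V_H,E_H)$.*

- *Yes: $V_H$ has a bisection in which each side contains at least $(1/2-\zeta)|E_H|$ hyperedges.*
- *No: every set of at most $|V_H|/2$ vertices contains at most $\zeta|E_H|$ hyperedges.*

**Proof of Theorem 1(b).** Choose an integer $s$ with $(2/3)^s\le1/(2m_0)$. Then choose $\zeta>0$ so small that

$$
2^m s\zeta<\min\{1,\varepsilon\}/(2m_0). \tag{3}
$$

Given $H$, repeat every hyperedge $m_0$ times, which preserves both cases. Let $N=E_H^s$. Say that two tuples *meet* if their hyperedges intersect in every coordinate. Place a unit demand between any two distinct tuples that meet. The repetitions ensure that no node is isolated.

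Set $b=D$ and $R=\beta n$. Dividing the nodes equally among the points of the plane, and using one ring for each line, gives a feasible design. This is the design that we supply.

*The yes case.* Call a node *exceptional* if one of its hyperedges is cut by the bisection. There are at most $2s\zeta n$ such nodes. Classify the other nodes by the sequence of sides on which their hyperedges lie. No demand joins different classes, and each class has at most $(1/2+\zeta)^sn\le(2/3)^sn$ nodes.

Assign the classes in turn to a currently smallest one of $m_0$ rings, and then put the exceptional nodes on all of these rings. Every demand can be carried. Each ring has at most

$$
\left(1/m_0+(2/3)^s+2s\zeta\right)n\le2n/m_0\le R
$$

nodes, and the cost is at most $(1+2s\zeta m_0)n\le(1+\varepsilon)n$.

*The no case.* We claim that if $A,B\subseteq E_H^j$ both have density greater than $j\zeta$, then some tuple of $A$ meets some tuple of $B$.

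If this failed for $j=1$, the vertex sets covered by $A$ and by $B$ would be disjoint. One of them would have at most $|V_H|/2$ vertices, a contradiction. For $j>1$, consider the prefixes of length $j-1$ whose extensions in $A$ have density greater than $\zeta$. These prefixes have density greater than $(j-1)\zeta$, and the same holds for $B$. By induction, a prefix of the first kind meets one of the second. Applying the case $j=1$ to their extensions proves the claim.

Now take any feasible design. The *type* of a node is the nonempty set of rings that contain it. Call a type *common* if more than $s\zeta n$ nodes have it. At least $(1-2^ms\zeta)n$ nodes have common types. By the claim, any two distinct common types are joined by a demand, and so they share a ring.

It follows that the rings of any one common type together contain every node of common type. By (1) and (3), however,

$$
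qR=(1-1/m_0)n<(1-2^ms\zeta)n .
$$

Every common type therefore has at least $q+1$ rings. The cost is at least $(q+1)(1-2^ms\zeta)n\ge(q+1-\varepsilon)n$. ■

**Corollary 1.** *Assume SSEH and P ≠ NP, and fix $q$, $m$, and $0<\varepsilon<1/2$ as in Theorem 1. For every polynomial-time computable lower bound on OPT, there are arbitrarily large feasible instances on which the bound is at most $(1+\varepsilon)n$, while $\mathrm{OPT}\ge(q+1-\varepsilon)n$.*

**Proof.** Otherwise, comparing the bound with $(1+\varepsilon)n$ would distinguish the two cases of Theorem 1(b) on all large instances. ■

**Remark 1.** Corollary 1 covers every polynomially solvable relaxation built from symmetry hierarchies, valid inequalities, fixed levels of the Reformulation-Linearization Technique, or semidefinite constraints. It is a worst-case statement, and is consistent with the gains that such techniques produce inside branch-and-bound.

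## 3. A Construction Algorithm without a Node Limit

The algorithm repeatedly removes a small node set that spans a constant fraction of a ring's capacity. To find such a set, we use a dense-subgraph relaxation of the kind studied by Feige and Seltser (1997), together with the random hyperplanes of Goemans and Williamson (1995).

**Proposition 4.** *Suppose that $D\le tb$, where $t\ge2$, and that some set of $\kappa$ nodes spans demand at least $b$. In expected time polynomial in $t$ and the input length, and without knowing $\kappa$, one can find a set $S$ with $d(S)\ge b/12$ and $|S|=O(\kappa\sqrt t/\ln t)$.*

**Proof.** By increasing $t$ if necessary, we may assume that it exceeds a large absolute constant. Maximize $\sum_{(i,j)\in E}d_{ij}X_{ij}$ over the positive semidefinite matrices $X$ satisfying

$$
0\le X_{ij}\le X_{ii}\le1,\qquad \sum_iX_{ii}\le\kappa,\qquad \sum_{i,j}X_{ij}\le\kappa^2 .
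$$

The optimum is at least $b$, so a feasible $X$ of value at least $b/2$ can be computed. We try $\kappa=1,2,\dots$ and keep the first value that yields such an $X$.

Write $X_{ij}=\langle v_i,v_j\rangle$ and $x_i=X_{ii}$. Discard the nodes with $x_i=0$, and put

$$
c_{ij}=\frac{X_{ij}}{\sqrt{x_ix_j}},\qquad a=\frac{40\sqrt t}{\ln t},\qquad h=\left\lfloor\tfrac18\log_2t\right\rfloor\ge\frac{\ln t}{6}.
$$

Call node $i$ *small* if $x_i\le t^{-3/4}$. Draw $h$ independent standard Gaussian vectors, and form $S$ with independent coins as follows.

- A small node $i$ is eligible if $v_i$ has a positive inner product with all $h$ vectors. An eligible node is included with probability $2^hax_i$, which is at most 1.
- Any other node $i$ is included with probability $\min\{1,ax_i\}$.

Let $p_{ij}$ be the probability that distinct nodes $i$ and $j$ are both included. If both are small, then

$$
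p_{ij}=a^2x_ix_j\left(1+\tfrac2\pi\arcsin c_{ij}\right)^h. \tag{4}
$$

The quadratic term of the binomial expansion gives $p_{ij}\ge a^2h^2X_{ij}^2/10\ge4tX_{ij}^2$. If $i$ is not small, then $a^2x_i\ge1$, and

$$
p_{ij}=\min\{1,ax_i\}\min\{1,ax_j\}\ge X_{ij}.
$$

Thus $p_{ij}\ge X_{ij}$ whenever $X_{ij}\ge1/(4t)$. The remaining pairs contribute at most $b/4$ to the objective. Hence $\mathbb E\,d(S)\ge b/4$.

To bound the size of $S$, note that (4) is at most $a^2x_ix_j(1+c_{ij})^h$. For small nodes with $c_{ij}\le1/h$, this is at most $3a^2x_ix_j$. For small nodes with $c_{ij}>1/h$, we have $x_ix_j\le ht^{-3/4}X_{ij}$, and so $p_{ij}\le a^22^hht^{-3/4}X_{ij}\le a^2X_{ij}$. All other pairs have $p_{ij}\le a^2x_ix_j$. Therefore

$$
\mathbb E|S|^2\le a\kappa+3a^2\kappa^2+a^2\kappa^2\le5a^2\kappa^2 .
$$

Put $z=b/12$ and $\theta=z/(5a^2\kappa^2)$. The random variable $d(S)-\theta|S|^2$ has mean at least $2z$ and never exceeds $12tz$. It is therefore at least $z$ with probability at least $1/(12t)$. Repeat the sampling until this occurs.

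Finally, delete a node of least demand degree within $S$ for as long as the remaining set spans at least $z$. Such a deletion does not decrease $d(S)/(|S|(|S|-1))$. If the process stops with $s\ge3$ nodes, considering one more deletion gives $z>\theta(s-1)(s-2)$. Hence $s\le2+\sqrt5\,a\kappa$. ■

**Proof of Theorem 2(a).** Suppose that the total unallocated demand lies in $[jb,(j+1)b)$, where $j\ge1$. Restrict an optimal design to this demand and apply Proposition 1. This gives $j$ full rings of total size at most $2\,\mathrm{OPT}$. Some set of at most $2\,\mathrm{OPT}/j$ nodes therefore spans at least $b$ unallocated units.

Apply Proposition 4 to the unallocated demand with $t=j+1$, and allocate as much as possible, up to $b$, to the resulting piece. At most 12 pieces are created for each $j$. When fewer than $b$ units remain, put them in one last piece. The total size of the pieces is at most

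$$
n+O(\mathrm{OPT})\sum_{j=1}^m\frac1{\sqrt j\,\ln(j+1)}=O\!\left(\frac{\sqrt m}{\ln m}\right)\mathrm{OPT}.
$$

Proposition 1 converts the pieces into a design on $\lceil D/b\rceil\le m$ rings. ■

## 4. Computational Complexity without a Node Limit

We first construct the demands as a probability distribution. A *coupling* is a distribution $P$ on a product $\mathcal X\times\mathcal Y$ of finite sets whose marginals $\mu$ and $\nu$ are uniform. For $\Lambda\ge1$, call it *$(\Lambda,\gamma)$-diffuse* if

$$
P(A\times B)\le\Lambda\,\mu(A)\nu(B)+\gamma\qquad\forall A\subseteq\mathcal X,\ B\subseteq\mathcal Y.
$$

By integration over level sets, the same inequality holds with $[0,1]$-valued functions in place of sets. We can therefore apply it to the factors of a product one at a time. This shows that a product of $s$ couplings, the $j$th being $(\Lambda_j,\gamma)$-diffuse, is

$$
(\Lambda,\ s\Lambda\gamma)\text{-diffuse, where }\Lambda=\textstyle\prod_j\Lambda_j. \tag{5}
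$$

Our coupling will be diffuse in the no case and will split into inexpensive pieces in the yes case.

Let $\Gamma$ be an instance of SSEH. We choose $\eta$ after $m$ and all the parameters that depend on $m$. We may assume that $\delta|V|\ge6$. We may also assume that $\delta\le2\eta$, because a random set of $\delta|V|$ vertices retains a step with average probability at least $\delta/2$, so that otherwise the no case cannot occur.

### 4.1 The Basic Coupling

An *item* is an element of $\Omega=V\times M$, and its second coordinate is its *symbol*. A step from an item moves its vertex in $\Gamma$ and keeps its symbol. Let $\pi$ be the uniform measure on $\Omega$, and let $T$ be the averaging operator of a step.

For positive integers $r$ and $\lambda$, put

$$
\omega=m^{-2},\qquad K=\lceil\lambda/\delta\rceil,\qquad K'=\lceil\omega/\delta\rceil .
$$

The coupling $P_{r,\lambda}$ produces two strings as follows.

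**Step 1.** Draw $K$ groups of $r$ independent uniform items, called *parents*. Select one parent uniformly from each group.

**Step 2.** Take a step from each selected parent, append $K'$ fresh uniform items, and permute the result at random. This is the *short string*.

**Step 3.** Independently, take a step from each of the $Kr$ parents, append $K'$ fresh uniform items, and permute the result at random. This is the *long string*.

Both strings are uniformly distributed. The use of randomly permuted tuples of length proportional to $1/\delta$ comes from Raghavendra and Steurer (2010) and Raghavendra et al. (2012).

In the yes case, call an item *marked* if its vertex lies in the set $S$ of the hypothesis. The *tag* of a short string is the symbol of its first marked item, if it has one. The *list* of a long string is the set of symbols of its marked items.

**Proposition 5.** *Fix $m$, $r$, and $\lambda$. For sufficiently small $\eta$, the following hold in the yes case.*

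1. *The short string has no tag with probability at most $e^{-\lambda}$.*
2. *Each symbol is the tag with probability at most $1/m$.*
3. *The expected size of the list is at most $4r\lambda$.*
4. *The probability that a tag exists but is missing from the list is at most $2\omega$.*

**Proof.** Part 1 follows from $(1-\delta)^K\le e^{-\lambda}$. Part 2 holds because the symbols of a uniform string are independent of its vertices. Part 3 follows from $\delta(Kr+K')\le4r\lambda$.

For the event in part 4, either a fresh item of the short string is marked, or some selected parent has a marked short child and an unmarked long child. For a given selected parent, the latter requires one step to enter $S$ or the other to leave it, and has probability at most $2\eta\delta$. The total probability is at most $\delta K'+2\eta\delta K\le\omega+2\eta+4\lambda\eta$. ■

In the no case, the coupling obeys approximately the same bound as a pair of Gaussian vectors with correlation $r^{-1/2}$. The last part of the proof is a coordinate-by-coordinate Taylor argument, in the spirit of De et al. (2013).

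**Proposition 6.** *Fix $m$, $r$, $\lambda$, and $\gamma\in(0,1)$. For sufficiently small $\eta$, in the no case, all nonempty sets $A$ of short strings and $B$ of long strings satisfy*

$$
P_{r,\lambda}(A\times B)\le\mu(A)\nu(B)\exp\left(2\sqrt{\frac1r\ln\frac1{\mu(A)}\ln\frac1{\nu(B)}}\right)+\gamma .
$$

**Proof.** Throughout, $o(1)$ refers to $\eta\to0$, uniformly in $\delta$, $\Gamma$, $A$, and $B$.

*Small sets of items.* Suppose that $U,W\subseteq\Omega$ each have measure at most $z\delta$. The projection of $U\cup W$ to $V$ has at most $2zm\delta|V|$ vertices. Divide it into at most $1+6zm$ blocks of size at most $\delta|V|/2$. Any two blocks lie in a set of exactly $\delta|V|$ vertices. Such a set contains both ends of a step from a uniform vertex with probability at most $\eta\delta$. Hence

$$
\Pr[\text{a step from a uniform item goes from }U\text{ to }W]\le(1+6zm)^2\eta\delta. \tag{6}
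$$

*Martingale increments.* Consider a string made of steps from independent uniform parents $u_1,\dots,u_{K_0}$, where $K_0\le Kr$, followed by $K'$ fresh items. Let $f$ be a symmetric $[0,1]$-valued function of this string, and define

$$
Z_i=\mathbb E[f\mid u_1,\dots,u_i],\qquad
\phi_i(w)=\mathbb E[f\mid u_1,\dots,u_i,\ \text{last item}=w]-Z_i .
$$

Condition on $u_1,\dots,u_i$. By symmetry, the projection of $f-Z_i$ onto the functions of any one fresh item is given by $\phi_i$. These $K'$ projections have mean zero and depend on independent items, so they are orthogonal. Bessel's inequality gives

$$
\|\phi_i\|_2^2\le1/K'\le\delta/\omega .
$$

Under the same conditioning, item $i+1$ is uniform and independent of the other items. Symmetry therefore also gives $Z_{i+1}-Z_i=(T\phi_i)(u_{i+1})$.

For $\tau>0$, let $U=\{|T\phi_i|>\tau\}$ and $W=\{|\phi_i|>\tau/2\}$. Since $T$ is a contraction in $L^2$, both sets have measure at most $4\delta/(\omega\tau^2)$. Since $|\phi_i|\le1$, a step from any point of $U$ reaches $W$ with probability at least $\tau/2$. By (6), $\pi(U)\le C_\tau\eta\delta$, where $C_\tau$ depends only on $\tau$ and $m$.

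The expected squares of the increments sum to at most 1, and $K_0\delta\le2r\lambda$. The expected absolute cubes therefore sum to at most $\tau+2r\lambda C_\tau\eta$. As $\tau$ is arbitrary,

$$
\sum_i\mathbb E|Z_{i+1}-Z_i|^3=o(1). \tag{7}
$$

*Comparison of the two strings.* Let $f$ and $g$ be the indicators of $A$ and $B$, averaged over all permutations of their arguments. Let $F_i$ and $G_i$ be their conditional expectations given the parents and the selections in the first $i$ groups. Then $F_0=\mu(A)$ and $G_0=\nu(B)$. The strings are independent given all parents and selections, so

$$
P_{r,\lambda}(A\times B)=\mathbb E[F_KG_K].
$$

The martingale $F$ satisfies (7). So does $G$, because each of its increments is a sum of $r$ increments of the kind just considered.

Condition on the first $i-1$ groups, and let $u_1,\dots,u_r$ now denote the parents of group $i$. The increment $\Delta F$ is a mean-zero function $\xi$ of the selected parent, while $\Delta G$ does not depend on the selection. By the Cauchy–Schwarz inequality,

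$$
\mathbb E[\Delta F\,\Delta G]=\mathbb E\Big[\Delta G\cdot\frac1r\sum_{j=1}^r\xi(u_j)\Big]\le r^{-1/2}\|\Delta F\|_2\|\Delta G\|_2 . \tag{8}
$$

Take any $s,s'>0$ with $ss'=1/r$, and set

$$
a=\frac1{1+s},\qquad a'=\frac1{1+s'},\qquad\theta=\frac{\gamma^2}6,\qquad\Phi(x,y)=(x+\theta)^a(y+\theta)^{a'} .
$$

Expand $\Phi(F_i,G_i)$ about $(F_{i-1},G_{i-1})$. The linear term has conditional mean zero. With $X=\Delta F/(F_{i-1}+\theta)$ and $Y=\Delta G/(G_{i-1}+\theta)$, the quadratic term is

$$
\tfrac12\Phi(F_{i-1},G_{i-1})\left(-a^2sX^2+2aa'XY-a'^2s'Y^2\right).
$$

By (8), the conditional mean of the bracket is at most $-(a\sqrt s\,\|X\|_2-a'\sqrt{s'}\,\|Y\|_2)^2\le0$. The third derivatives of $\Phi$ on $[0,1]^2$ are bounded in terms of $\theta$ alone. Summing over $i$ and using (7), we obtain, uniformly in $s$,

$$
\mathbb E[F_KG_K]\le\mathbb E\,\Phi(F_K,G_K)\le\Phi(\mu(A),\nu(B))+o(1).
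$$

The proposition is immediate if $\mu(A)\le\gamma$ or $\nu(B)\le\gamma$. Otherwise,

$$
\Phi(\mu(A),\nu(B))\le(1+\theta/\gamma)^2\mu(A)^a\nu(B)^{a'}\le\mu(A)^{1-s}\nu(B)^{1-s'}+\gamma/2 .
$$

Choose $\eta$ so that the $o(1)$ term is at most $\gamma/2$, and take the infimum over $ss'=1/r$. ■

### 4.2 Bundles of Short Strings

To keep the exponential factor in Proposition 6 bounded for sets of measure $m^{-O(1)}$, we need $r$ of order $\ln^2m$. To give tags to all but a $1/m$ fraction of the short strings, we need $\lambda$ of order $\ln m$. The lists would then have size of order $\ln^3m$, whereas Theorem 2(b) requires $O(\ln^2m)$. The next construction permits shorter lists in exchange for several tags.

Define $P^h_{r,\lambda}$ by drawing a pair from $P_{r,\lambda}$ and placing its short string at a uniform position in a *bundle* of $h$ short strings. The other $h-1$ strings are independent and uniform. The resulting pair consists of the bundle and the long string.

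**Proposition 7.** *Fix $m$, $\lambda$, and positive integers $k,h,\ell,r$ with $h\le\ell$ and $r\ge\ell^2/k^2$. For sufficiently small $\eta$, in the no case, $P^h_{r,\lambda}$ is $(1+4ke^{2k}/\sqrt h,\ e^{-\ell})$-diffuse.*

**Proof.** Proposition 6 with $\gamma=e^{-\ell}$ implies that, for all nonempty $A$ and $B$,

$$
P_{r,\lambda}(A\times B)\le\mu(A)\nu(B)\left(1+2ke^{2k}\sqrt{\frac1\ell\ln\frac1{\mu(A)}}\right)+e^{-\ell}. \tag{9}
$$

Indeed, (9) is immediate if either measure is below $e^{-\ell}$. Otherwise, the exponent $z$ in Proposition 6 is at most $2k\sqrt{\ln(1/\mu(A))/\ell}\le2k$, and $e^z\le1+ze^z$.

Let $\mathcal A$ be a set of bundles of measure $a$. We may assume that $a\ge e^{-\ell}$. Let $\varphi$ be the density, relative to $\mu$, of a uniformly chosen string from a uniform member of $\mathcal A$. Then $0\le\varphi\le1/a$, and

$$
P^h_{r,\lambda}(\mathcal A\times B)=a\int_0^{1/a}P_{r,\lambda}(\{\varphi>s\}\times B)\,ds. \tag{10}
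$$

The uniform distribution on $\mathcal A$ has relative entropy $\ln(1/a)\le\ell$ with respect to $\mu^h$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with convexity, this gives $\mathbb E_\mu[\varphi\ln\varphi]\le\ell/h$.

The function $\sigma(s)=\mu(\varphi>s)$ is a probability density on $[0,\infty)$. Comparing it with the density $(1+s)^{-2}$ by Gibbs' inequality gives

$$
\int\sigma\ln\frac1\sigma\le2\int\sigma(s)\ln(1+s)\,ds\le2\,\mathbb E_\mu[\varphi\ln(1+\varphi)]\le2\left(\frac\ell h+1\right)\le\frac{4\ell}h .
$$

By Jensen's inequality, $\int\sigma\sqrt{\ln(1/\sigma)/\ell}\le2/\sqrt h$. Substituting (9) into (10) now gives the result. ■

### 4.3 Combining the Levels

We use a sequence of levels with rapidly growing bundles and shrinking lists. A left element pays for a large bundle only if all earlier levels have failed for it.

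Let $m$ be large, and put $\ell=\lceil3\ln m\rceil$. For $j\ge0$, define

$$
k_j=2^j,\qquad h_j=1024^{k_j},\qquad r_j=\lceil\ell^2/k_j^2\rceil,\qquad\lambda_j=49k_j .
$$

Let $J$ be the largest index with $h_J\le\ell$. Since $h_{j+1}=h_j^2$, we have $\ell<h_J^2$. Let $P^*$ be the product of the following $J+2$ couplings.

- Level $j\le J$ is $P^{h_j}_{r_j,\lambda_j}$, with the bundle on the left and the long string on the right.
- Level $J+1$ is $P_{\ell^2,\ell}$ with its sides exchanged, so that the long string is on the left.

**Proposition 8.** *There is an absolute constant $\Lambda$ such that, for all large $m$ and all sufficiently small $\eta$, the following hold.*

*(a) In the no case, $P^*$ is $(\Lambda,\ 1/(2m^2))$-diffuse.*

*(b) In the yes case, the mass of $P^*$ can be allocated to sets of left and right elements, so that each set receives mass at most $1/m$, from pairs that it contains. On average, a left element belongs to $O(1)$ of these sets and a right element to $O(\ell^2)$. The implied constants are absolute.*

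**Proof.** For (a), apply Proposition 7 at each level, with $k=h=1$ at level $J+1$. The product of the multiplicative factors is at most

$$
\Lambda=(1+4e^2)\prod_{j\ge0}\left(1+4k_j(e^2/32)^{k_j}\right)<\infty .
$$

By (5), the additive error is at most $(J+2)\Lambda e^{-\ell}$, which is below $1/(2m^2)$ for large $m$.

For (b), call a left element *ready* at level $j\le J$ if every string in its bundle at that level has a tag. By Proposition 5(1) and the inequality $e^{49}>1024^7$, it fails to be ready with probability at most

$$
h_je^{-\lambda_j}\le h_j^{-6}.
$$

Its *active level* is the first level at which it is ready, or $J+1$ if there is none.

Create one set for each pair consisting of a level and a symbol. A left element joins sets only at its active level. There it joins the sets named by the tags in its bundle, or by its list if the level is $J+1$. A right element joins the sets named by its list at every level $j\le J$. At level $J+1$, it joins the set named by its tag, if it has one. Finally, create one *reserve* set containing all elements.

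By Proposition 5(3) and the independence of the levels, the average number of sets containing a left element is at most

$$
1+h_0+\sum_{j=1}^Jh_jh_{j-1}^{-6}+4\ell^3h_J^{-6}\le1+h_0+\sum_{j\ge0}h_j^{-4}+4=O(1).
$$

For a right element, the average is at most

$$
2+\sum_{j=0}^J4r_j\lambda_j\le2+392\,\ell^2\sum_{j\ge0}2^{-j}=O(\ell^2).
$$

To allocate the mass, draw a sample from $P^*$, and consider the coupled short string at the active level of the left element. If this string has a tag that appears in the corresponding list, allocate the sample to the set for that level and tag. Both ends belong to this set. Otherwise, allocate the sample to the reserve. Averaging over the random choices that produce each pair gives a fractional allocation.

By Proposition 5(2), each set other than the reserve receives mass at most $1/m$. By parts 1 and 4, the reserve receives at most $e^{-\ell}+2(J+2)\omega$, which is at most $1/m$ for large $m$. ■

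### 4.4 Construction of the Demand Graph

**Proof of Theorem 2(b).** Let $\mathcal X$ and $\mathcal Y$ be the two sides of $P^*$. Append an independent uniform coordinate to each side so that $|\mathcal X|=\ell^2|\mathcal Y|$. This preserves Proposition 8.

Since $m$, $\eta$, and $\delta$ are fixed, a sample uses a constant number of uniform choices from sets of polynomial size. We can therefore compute in polynomial time integers $w_{xy}$, with polynomially bounded sum $W$, such that $P^*(x,y)=w_{xy}/W$.

Let $p$ be the least prime with $p\ge\max\{W,4m^4\}$. The left nodes are $\mathcal X\times\mathbb F_p^2$, and the right nodes are $\mathcal Y\times\mathbb F_p^2$. Their numbers satisfy $n_L=\ell^2n_R$. Place a unit demand between $(x,s,t)$ and $(y,s',t')$ whenever

$$
ss'+t+t'\in\{0,\dots,w_{xy}-1\}\pmod p .
$$

No node is isolated, and $D=Wp^3$. Set $b=\lceil D/m\rceil\le2D/m$ and $R=n$.

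*The yes case.* Replace each element in Proposition 8(b) by its $p^2$ nodes. The sets become pieces of load at most $D/m$, with total size $O(n_L+\ell^2n_R)=O(n)$. Proposition 1 gives $\mathrm{OPT}=O(n)$.

*The no case.* Each fixed value of $ss'+t+t'$ defines a $p$-regular bipartite graph with $p^2$ nodes on each side. Two distinct left nodes have one common neighbor if their values of $s$ differ, and none otherwise. The biadjacency matrix times its transpose therefore has the simple eigenvalue $p^2$, and its other eigenvalues are $p$ and $0$. Hence sets of densities $f$ and $g$ on the two sides span at most $p^3(fg+p^{-1/2})$ edges.

Sum this bound over all $x$, $y$, and admissible values, and apply Proposition 8(a) to the resulting density functions. If ring $k$ holds fractions $\mu_k$ and $\nu_k$ of the left and right nodes, then the fraction $z_k$ of the demand that it carries satisfies

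$$
z_k\le\Lambda\mu_k\nu_k+m^{-2},\qquad z_k\le2/m. \tag{11}
$$

Take a design with any number of rings. Merging two rings of load at most $b/2$ does not raise the cost, so we may assume that there are at most $2m+1$ rings. Put $z_k'=\max\{0,z_k-m^{-2}\}$. Then $\sum_kz_k'\ge1/2$ for large $m$. By (11), the number of nodes on ring $k$ is

$$
n_L\left(\mu_k+\frac{\nu_k}{\ell^2}\right)\ge\frac{2n_L}\ell\sqrt{\mu_k\nu_k}\ge\frac{2n_L}\ell\sqrt{\frac{z_k'}\Lambda}\ge\frac{2n_L}\ell\sqrt{\frac m{2\Lambda}}\;z_k' .
$$

Summing over $k$ and using $n_L\ge n/2$ gives a cost of at least $cn\sqrt m/\ln m$ for an absolute constant $c>0$. ■

**Remark 2.** With unit demands and $b=\lceil|E|/m\rceil$, the quantity $\mathrm{OPT}/n$ is the least replication factor of a balanced edge partition into $m$ parts. Under SSEH, Theorem 2 therefore determines the order of its approximation threshold. The constants in Section 4 have not been optimized, and Theorem 2(b) applies only to very large $m$. Theorem 1 is already exact for $m=3,7,13,21$, where the thresholds are $2,3,4,5$.

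## 5. Summary and Conclusions

We have obtained matching algorithms and SSEH-based hardness results for the intra-ring design problem as a function of the number of rings. With a node limit and a feasible design supplied, the threshold is exactly $q+1$ for $m=q^2+q+1$, where $q$ is 1 or a prime power, and it is asymptotic to $\sqrt m$ in general. On large instances, the bound $n$ from the basic relaxation already certifies these ratios. Without a node limit, semidefinite programming gains a factor of order $\log m$. No polynomial-time randomized algorithm gains more than this order, unless SSEH fails or NP ⊆ BPP.

Three questions remain open: the exact threshold of RD for other values of $m$, the leading constant without a node limit, and whether the lower bounds follow from P ≠ NP alone.
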